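# Limit laws of scrambled Sobol' quadrature for unbounded Gaussian integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the error when a Gaussian expectation $\mathbb E[h(W)]$ in a fixed dimension $d$ is estimated by inversion from $n=2^m$ Sobol' points with nested uniform scrambling. Under regularity conditions on the mixed derivatives of $h$, which include finite variance, the error splits asymptotically into two independent parts. One is an explicit non-normal variable created by the extreme points of each coordinate. The other is normal and comes from the interactions. We find the exact order of both, and verify the conditions for all nonconstant polynomials and lognormal sums. For a generic polynomial of degree $\beta$, the central limit theorem fails in every dimension, and the root mean squared error is asymptotic to an explicit multiple of $n^{-1}(\log n)^{\beta/2-1}$. If instead $h(W)$ is attracted to a stable law of index in $(1,2)$ and its large values satisfy a non-concentration condition, the error has the same limit law and the same scale as in plain Monte Carlo. For $d\ge2$ we classify all integrable functions $\exp\{M(1+|\boldsymbol x|^2)^{\kappa/2}\}$ with $M,\kappa>0$, and find transitions at $\kappa=1$ and at $(\kappa,M)=(2,1/4)$. Importance sampling with a $t$ proposal restores normality for all of them.

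## 1. Introduction

Randomized quasi-Monte Carlo (RQMC) is widely used to compute $\mathbb E[h(W)]$ for a standard normal vector $W\in\mathbb R^d$. The standard estimator and its error are

$$
\widehat I_n(h)=\frac1n\sum_{i=1}^n h\circ\Phi^{-1}(\boldsymbol y_i),\qquad e_n=\widehat I_n(h)-\mathbb E[h(W)],\tag{1.1}
$$

where the $\boldsymbol y_i$ are scrambled Sobol' points and the normal quantile function $\Phi^{-1}$ acts componentwise. Accuracy is usually judged from a few independent replicates [17]. A Student interval based on a fixed number of replicates relies on $e_n$ being nearly normal.

Much is known about the size of $e_n$. Owen [16] introduced boundary growth conditions for unbounded integrands. He, Zheng and Wang [7] and Liu [11] obtained root mean squared error (RMSE) bounds under these conditions. Ouyang, Wang and He [14] divided Gaussian integrands into classes of polynomial, exponential and fast growth and bounded the error in each class. They also showed that importance sampling (IS) with a $t$ proposal gives an RMSE of $O(n^{-3/2+\varepsilon})$. Pan, Ouyang and He [18] developed proposals for high dimensions.

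Less is known about the distribution of $e_n$. Loh [12] proved asymptotic normality for scrambled $(0,m,d)$-nets when the integrand has a Hölder continuous mixed derivative on the closed cube. Basu and Mukherjee [1] extended this to geometric nets. These theorems exclude $h\circ\Phi^{-1}$ even for linear $h$. Nakayama and Tuffin [13] obtained normality by letting the number of replicates grow. Non-normal behavior is known for other randomizations, namely shifted lattices [9] and linear scrambling [19]. We are not aware of an earlier limit theory for (1.1) with nested scrambling and unbounded multivariate $h$.

This paper gives such a theory. We identify three mechanisms.

- The few most extreme points in each coordinate produce a non-normal law that does not depend on the net.
- The interactions produce many small contributions, whose sum is normal.
- Under heavy tails, the points that matter can be so rare that they behave like independent samples.

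Theorem 4.4 gives the joint law of the first two mechanisms for the regular integrands of Definition 3.2. Theorem 5.1 treats the third, for tail index in $(1,2)$, under a non-concentration condition and with no smoothness assumption.

The consequences are easiest to see for $h(\boldsymbol x)=\exp\{M(1+|\boldsymbol x|^2)^{\kappa/2}\}$, the model for the growth classes of [14]. Let $d\ge2$ and $R=\sqrt{2\log n}$. Theorem 5.2 proves the following.

**Table 1.**

| Growth | Exact scale of $e_n$ | Asymptotic law |
|---|---|---|
| $0<\kappa<1$ | $n^{-1}R^{\kappa-2}e^{MR^\kappa}$ | explicit, non-normal |
| $\kappa=1$ | $n^{-1}R^{-1}e^{MR}$ | the same law convolved with a normal |
| $1<\kappa<2$ | $n^{-1}R^{d(\kappa-1)-1}e^{MR^\kappa}$ | normal |
| $\kappa=2,\ M<1/4$ | $n^{-1+2M}R^{d(1-2M)-1}$ | normal |
| $\kappa=2,\ M=1/4$ | $n^{-1/2}R^{d/2-1}\sqrt{\log\log n}$ | normal |
| $\kappa=2,\ 1/4<M<1/2$ | $n^{-1+2M}R^{2M(d-2)}$ | stable, identical to Monte Carlo |

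The experiments in [14] use $\kappa=2$ with $M=0.2$ and $M=0.3$, which lie on opposite sides of the last transition.

Polynomial growth also behaves differently from what the known bounds suggest. For degree $\beta$, the RMSE bound in [14] is $O(n^{-1}(\log n)^{(3d+\beta)/2-1})$. We show that if the polynomial contains a pure power $x_j^\beta$, the true exponent of $\log n$ is $\beta/2-1$ in every dimension, and the limit is not normal.

Our normal approximation adds a random digital shift and uses a martingale in its digits. Levin [10] used martingales for the local discrepancy of digital sequences. Our count of coincidences is in the spirit of Beck [2] and Bilyk and Lacey [3]. The stable limit uses blocks separated by gaps, as is done for dependent sequences by Davis [4].

Section 2 collects facts about scrambled Sobol' points, and Section 3 states the growth conditions. Section 4 treats finite variance, Section 5 infinite variance, and Section 6 importance sampling. Section 7 concludes. The growth conditions are verified for our examples in the Appendix.

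## 2. Preliminaries

The dimension $d$ is fixed, $n=2^m$, and limits are taken as $m\to\infty$. We write $|\boldsymbol x|$ for the Euclidean norm and $\langle\boldsymbol x\rangle=(1+|\boldsymbol x|^2)^{1/2}$. For integer vectors, $\|\boldsymbol k\|=\sum_j|k_j|$, and $\le,\wedge,\vee$ act componentwise. For $u\subseteq1{:}d=\{1,\dots,d\}$, the operator $\partial^u$ differentiates once in each variable of $u$. Constants in $\lesssim$ and $\asymp$ never depend on $m$ or on a summation index.

### 2.1. Scrambled Sobol' points

Let $P$ be the first $n$ Sobol' points. Put $t=\sum_j(d_j-1)$, where $d_j$ is the degree of the $j$th generating polynomial. We use only the following properties.

- **(P1)** $P$ is a group under digitwise addition $\oplus$ modulo 2.
- **(P2)** A dyadic box of volume $V\ge2^{t-m}$ contains exactly $nV$ points.
- **(P3)** A dyadic box of volume at most $2^{-m-t}$ contains at most one point.
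- **(P4)** In each coordinate, every interval $[i/n,(i+1)/n)$ contains exactly one point.

Properties (P1), (P2) and (P4) are standard. For (P3) we use Tezuka's theorem [21]: a dyadic box of volume $2^{-m'}$ whose $j$th side is a power of $2^{-d_j}$ contains exactly one of the first $2^{m'}$ points. Any box as in (P3) lies in such a box with $m'\ge m$.

Nested uniform scrambling $\pi=(\pi_1,\dots,\pi_d)$ adds to the $k$th digit of each coordinate a fair bit indexed by the preceding $k-1$ digits. All these bits are independent [15]. Thus $\pi_j$ is a uniformly random automorphism of the binary tree, and both $\pi^{-1}$ and $\pi(\cdot\oplus\boldsymbol z)$ have the law of $\pi$. With $\{\boldsymbol y_i\}=\pi(P)$, put

$$T(f)=\sum_{i=1}^nf(\boldsymbol y_i)-n\int f .$$

Then $ne_n=T(h\circ\Phi^{-1})$.

**Lemma 2.1.** *If $N$ is the number of points $\boldsymbol y_i$ in a measurable set $E$, then $\mathbb E[N(N-1)]\le2^{2t+d}(n\operatorname{vol}E)^2$.*

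*Proof.* Say that a pair has type $\boldsymbol k$ if its $j$th coordinates first differ at digit $k_j$. A scrambled pair is uniform on the pairs of its type, which form a set of measure $2^{-\|\boldsymbol k\|}$. By (P2), $P$ has at most $n\max(2^{m-\|\boldsymbol k\|},2^t)$ ordered pairs of type $\boldsymbol k$. By (P3) it has none if $\|\boldsymbol k\|\ge m+t+d$. Hence the densities of all scrambled pairs sum to at most $2^{2t+d}n^2$. ∎

### 2.2. Decomposition of the variance

A dyadic interval $I$ of length $2^{1-k}$ has *level* $k\ge1$. Let $\psi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. For $\boldsymbol k\in\mathbb N_0^d$ with support $u$, let $\boldsymbol I=\prod_{j\in u}I_j$ range over the boxes in which $I_j$ has level $k_j$. Put $\psi_{\boldsymbol I}=\prod_{j\in u}\psi_{I_j}(y_j)$ and

$$
f_{\boldsymbol k}=2^{\|\boldsymbol k\|-|u|}\sum_{\boldsymbol I}(f,\psi_{\boldsymbol I})\psi_{\boldsymbol I},\qquad\sigma_{\boldsymbol k}=\|f_{\boldsymbol k}\|_2 .
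$$

The Haar expansion of $f$ is $\sum_{\boldsymbol k}f_{\boldsymbol k}$.

For $\boldsymbol\ell\in\mathbb N_0^d$, let $\operatorname{lev}\boldsymbol\ell$ be the vector of bit lengths of its entries. The Walsh functions $\operatorname{wal}_{\boldsymbol\ell}$ with $\operatorname{lev}\boldsymbol\ell=\boldsymbol k$ span the same space as the $\psi_{\boldsymbol I}$ of level $\boldsymbol k$. Composition with $\pi$ preserves this space. For integrable $f$, define

$$w_{\boldsymbol\ell}=n\int(f\circ\pi)\operatorname{wal}_{\boldsymbol\ell}.$$

**Lemma 2.2.** *If $\operatorname{lev}\boldsymbol\ell=\boldsymbol k\neq\boldsymbol0$ has support $u$, then*

$$\mathbb Ew_{\boldsymbol\ell}^2=n^22^{|u|-\|\boldsymbol k\|}\sigma_{\boldsymbol k}^2,\qquad\mathbb Ew_{\boldsymbol\ell}^4\le3^d(\mathbb Ew_{\boldsymbol\ell}^2)^2.$$

*Moreover, $w_{\boldsymbol\ell}$ and $w_{\boldsymbol\ell'}$ are independent if their levels share no nonzero entry in any coordinate.*

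*Proof.* We have $\operatorname{wal}_{\ell_j}\circ\pi_j^{-1}=\sum_I\epsilon_{j,I}\psi_I$, summed over the intervals of level $k_j$. Each sign $\epsilon_{j,I}$ involves its own bit of $\pi_j^{-1}$ at digit $k_j$. So these signs are independent and fair given the bits at earlier digits. This gives the independence statement, because

$$w_{\boldsymbol\ell}=n\sum_{\boldsymbol I}(f,\psi_{\boldsymbol I})\prod_{j\in u}\epsilon_{j,I_j}.$$

The second moment follows from the same formula. For the fourth moment, apply the Khintchine–Minkowski inequality $\|\sum_Ia_I\epsilon_I\|_4^2\le\sqrt3\sum_I\|a_I\|_4^2$ once in each coordinate. ∎

Let $P^\perp$ be the group of $\boldsymbol\ell$ with $\operatorname{wal}_{\boldsymbol\ell}=1$ on $P$. Replace $\pi$ by $\pi(\cdot\oplus\boldsymbol z)$, with $\boldsymbol z$ uniform and independent of $\pi$. This shows that, jointly in $\boldsymbol k\ne\boldsymbol0$,

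$$
T(f_{\boldsymbol k})\overset{d}{=}\sum_{\boldsymbol\ell\in P^\perp,\ \operatorname{lev}\boldsymbol\ell=\boldsymbol k}w_{\boldsymbol\ell}\operatorname{wal}_{\boldsymbol\ell}(\boldsymbol z).\tag{2.1}
$$

The $T(f_{\boldsymbol k})$ are therefore uncorrelated. Write $v_{\boldsymbol k}$ for their variances. The next lemma is a form of the known bounds on gain coefficients [15, 20].

**Lemma 2.3.**

1. *Always $v_{\boldsymbol k}\le2^{t+d}n\sigma_{\boldsymbol k}^2$. Hence $\mathbb E|T(f)|^2\le2^{t+d}n\int|f|^2$.*
2. *If $\|\boldsymbol k\|\le m-t$, then $v_{\boldsymbol k}=0$. If $\|\boldsymbol k\|\ge m+t+d$, then $v_{\boldsymbol k}=n\sigma_{\boldsymbol k}^2$.*
3. *If $\|\boldsymbol k\|=m+1$, there is $\boldsymbol k'\le\boldsymbol k$ with $\|\boldsymbol k-\boldsymbol k'\|\le t$ and $v_{\boldsymbol k'}\ge n\sigma_{\boldsymbol k'}^2$.*

*Proof.* Summing $\operatorname{wal}_{\boldsymbol\ell}$ over $P$ and over $\operatorname{lev}\boldsymbol\ell\le\boldsymbol k$ gives

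$$
\#\{\boldsymbol\ell\in P^\perp:\operatorname{lev}\boldsymbol\ell\le\boldsymbol k\}=2^{\|\boldsymbol k\|-m}\,\#\Big(P\cap\prod_j[0,2^{-k_j})\Big).\tag{2.2}
$$

This number is $1$ if $\|\boldsymbol k\|\le m-t$, and otherwise it is at most $2^{\|\boldsymbol k\|-m+t}$. It is at least $2$ if $\|\boldsymbol k\|=m+1$. It equals $2^{\|\boldsymbol k\|-m}$ if $\|\boldsymbol k\|\ge m+t$. By inclusion–exclusion, exactly $2^{\|\boldsymbol k\|-|u|-m}$ dual vectors have level $\boldsymbol k$ when $\|\boldsymbol k\|\ge m+t+d$. All claims now follow from (2.1) and Lemma 2.2. ∎

## 3. Growth conditions

As in [14], $G_e(M,B,2)$ denotes the functions $h$ for which every $\partial^uh$ is continuous and bounded in absolute value by $Be^{M|\boldsymbol x|^2}$. An upper bound alone cannot determine a limit law, so we add conditions saying where the growth occurs.

Put $h_u(\boldsymbol x_u)=\mathbb E[h(W)\mid W_u=\boldsymbol x_u]$ and $h_j=h_{\{j\}}$. Let $\varphi$ be the standard normal density. For $l\ge1$, let $\xi_l=\Phi^{-1}(1-2^{-l})$ and $J_l=[\xi_l,\xi_{l+1})$. The usual bounds on Mills' ratio give

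$$
\xi_l^2=2l\log2-\log l+O(1),\qquad\xi_{l+1}^2-\xi_l^2\le2\log2,\qquad\varphi\asymp\sqrt l\,2^{-l}\ \text{ on }J_l.\tag{3.1}
$$

A *cell of depth* $\boldsymbol l\in\mathbb N^u$ is one of the boxes $\prod_{j\in u}(\pm J_{l_j})$. We consider positive functions $H_u$ on $\mathbb N^u$ such that

$$
|\partial^uh_u|\le H_u(\boldsymbol l)\prod_{j\in u}\sqrt{l_j}\quad\text{on every cell of depth }\boldsymbol l.\tag{3.2}
$$

Given $c>0$, call $\boldsymbol l$ *attained* if $|\partial^uh_u|$ is at least $c$ times this bound throughout one of those cells. Define

$$S_u(m)=\sum_{\|\boldsymbol l\|=m}H_u(\boldsymbol l)^2.$$

A *slice* of this sum is the part in which one entry $l_j$ has a prescribed value. A slice is *heavy* if it exceeds $S_u(m)/(\log m)^2$.

**Definition 3.1.** A function $H_u$ satisfying (3.2) is an *envelope* if, for some $\theta\in(0,1/2)$,

$$H_u(\boldsymbol l)\lesssim2^{\theta\|\boldsymbol l-\boldsymbol k\|}H_u(\boldsymbol k)\quad\text{for all }\boldsymbol l,\boldsymbol k.\tag{3.3}$$

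It is *sharp* if in addition the following hold.

- **(S1)** There is $c>0$ such that, for each fixed $K$ and all large $m$, at least $cS_u(m)$ is contributed by those $\boldsymbol l$ for which every depth within distance $K$ is attained.
- **(S2)** The heavy slices sum to $o(S_u(m))$.

By (S2), any bounded number of slices contributes $o(S_u(m))$.

**Definition 3.2.** A nonconstant $h\in G_e(M,B,2)$ with $M<1/4$ is *regular* if the following hold.

- **(R1)** There are $A\in[0,1/2)$, a positive $\rho\in C^1[0,\infty)$, and constants $c_j^\pm$, not all zero, such that
$$\frac{\rho'(x)}{x\rho(x)}\to A,\qquad\frac{\pm h_j'(\pm x)}{\rho(x)}\to c_j^\pm\qquad(x\to\infty).$$
We then put $b_m=\rho(\xi_m)/\xi_m$. We also allow all $h_j$ to be constant, in which case $b_m=0$.
- **(R2)** Every $u$ with $|u|\ge2$ and $\partial^uh_u\not\equiv0$ has an envelope. The envelopes in some family $\mathcal U$, possibly empty, are sharp. With $S(m)=\sum_{u\in\mathcal U}S_u(m)$, the others satisfy $S_u(m)=o(b_m^2+S(m))$.

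**Lemma 3.3.** *Let $h\in G_e(M,B,2)$ with $M<1/2$, let $f=h\circ\Phi^{-1}$, and assume (3.2). If $\boldsymbol k$ has support $u$ and $1<p\le2$, then*

$$
2^{\|\boldsymbol k\|/p}\|f_{\boldsymbol k}\|_p\lesssim\sum_{\boldsymbol l}H_u(\boldsymbol l)\prod_{j\in u}\min\{2^{k_j-l_j},2^{-(1-1/p)(k_j-l_j)}\}.\tag{3.4}
$$

*In particular, an envelope satisfies $2^{\|\boldsymbol k\|}\sigma_{\boldsymbol k}^2\lesssim H_u(\boldsymbol k)^2$. If $\boldsymbol l=(k_j-2)_{j\in u}$ is attained, then $2^{\|\boldsymbol k\|}\sigma_{\boldsymbol k}^2\gtrsim H_u(\boldsymbol l)^2$.*

*Proof.* For $I$ of level $k$, put $\lambda_I(x)=2^k\operatorname{dist}(\Phi(x),\mathbb R\setminus I)$. Integrate by parts in each variable of $u$. The boundary terms vanish because $M<1/2$, and we obtain

$$
2^{\|\boldsymbol k\|}\|f_{\boldsymbol k}\|_p^p\asymp\sum_{\boldsymbol I}\Big|\int_{\mathbb R^u}\partial^uh_u(\boldsymbol x)\prod_{j\in u}\lambda_{I_j}(x_j)\,d\boldsymbol x\Big|^p.\tag{3.5}
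$$

Consider the vector with entries $\sqrt l\int_{J_l\cup-J_l}\lambda_I\,dx$, indexed by the intervals $I$ of level $k$. By (3.1), $\sqrt l\,dx\asymp2^l\,d\Phi(x)$ on $\pm J_l$.

- If $k\ge l+2$, the vector has $2^{k-l-1}$ nonzero entries, each of order $2^{l-k}$.
- If $k\le l+1$, it has at most two nonzero entries, each $O(2^{k-l})$.

Its $\ell^p$ norm is therefore bounded by a constant times the minimum in (3.4). Splitting the integral in (3.5) by depth and using Minkowski's inequality proves (3.4). For $p=2$ the minimum is at most $2^{-|k_j-l_j|/2}$, so (3.3) gives the bound for envelopes.

Finally, $\Phi$ maps a cell of depth $(k_j-2)_{j\in u}$ onto a box of level $\boldsymbol k$. On a cell where the bound is attained, $\partial^uh_u$ has constant sign. The corresponding term of (3.5) gives the lower bound. ∎

## 4. Limit laws with finite variance

### 4.1. The extreme points

For $0\le A<1/2$, let $\phi_A(s)=\int_s^1x^{-1-A}dx$, so that $\phi_0(s)=-\log s$. With independent uniform variables $U_i$ on $(0,1)$, define

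$$
Z_A=\sum_{i\ge0}\big(\phi_A(i+U_i)-\mathbb E\phi_A(i+U_i)\big).\tag{4.1}
$$

The series converges in $L^2$, and

$$\operatorname{Var}Z_0=1+\sum_{i\ge1}\big(1-i(i+1)\log^2(1+1/i)\big)\approx1.08.$$

The first term of (4.1) forces $\mathbb Ee^{Z_A}=\infty$. Consequently, a nonzero multiple of $Z_A$ plus an independent variable is never normal.

Let $\mathcal G$ be generated by the scrambling bits that act on the first $m$ digits.

**Lemma 4.1.** *Assume (R1). On an extension of the probability space there are independent copies $Z_j^\pm$ of $Z_A$, independent of $\mathcal G$, such that*

$$\Big\|\sum_jT\big(h_j\circ\Phi^{-1}\big)-b_m\sum_j(c_j^+Z_j^++c_j^-Z_j^-)\Big\|_2=o(b_m).$$

*Proof.* We may assume $b_m>0$. By (P4), the $j$th coordinates of the points are $(i+U_{j,i}^-)/n$ and $1-(i+U_{j,i}^+)/n$ for $0\le i<n/2$. The $U_{j,i}^\pm$ are independent uniform variables, independent of $\mathcal G$. Add independent ones for $i\ge n/2$ and define $Z_j^\pm$ by (4.1).

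By symmetry it suffices to treat the upper half of one coordinate. For $y=1-\Phi(x)\le1/2$, put $r(y)=\rho(x)y/\varphi(x)$. Then $r(1/n)\sim b_m$, and $d\log r/d\log y\to-A$ as $y\to0$. Fix $\varepsilon>0$ with $A+\varepsilon<1/2$. Integrating the logarithmic derivative gives

$$\frac{r(s/n)}{r(1/n)}\to s^{-A},\qquad\frac{r(s/n)}{r(1/n)}\lesssim\max(s^{-A-\varepsilon},s^\varepsilon)\quad(0<s\le n/2).$$

Let $x=\Phi^{-1}(1-s/n)$ and $\Psi_n(s)=h_j(x)/r(1/n)-c_j^+\phi_A(s)$. Then

$$\Psi_n'(s)=-\frac1s\,\frac{h_j'(x)}{\rho(x)}\,\frac{r(s/n)}{r(1/n)}+c_j^+s^{-1-A}.$$

This tends to zero pointwise and is $O(s^{-1}\max(s^{-A-\varepsilon},s^\varepsilon))$. By dominated convergence, $\operatorname{Var}\Psi_n(i+U)\to0$ for each $i\ge0$. For $i\ge1$ these variances are $O(i^{-2+2\varepsilon})$, so their sum over $i<n/2$ tends to zero. The terms of (4.1) with $i\ge n/2$ also vanish in $L^2$. ∎

### 4.2. Normal approximation

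The key fact is that short dual vectors satisfy few additive relations. Let $1\le L\le m$ and

$$\Lambda=\{\boldsymbol\ell\in P^\perp\setminus\{\boldsymbol0\}:\|\operatorname{lev}\boldsymbol\ell\|\le m+L\}.$$

For a pair in $\Lambda^2$ with levels $\boldsymbol k,\boldsymbol k'$, put $D=m-t-\|\boldsymbol k\wedge\boldsymbol k'\|$. Call the pair *far* if $D\ge L$, and *close* otherwise. In this subsection, constants depend only on $d$ and $t$.

**Lemma 4.2.** *For each $\boldsymbol\eta\ne\boldsymbol0$, the equation $\boldsymbol\ell\oplus\boldsymbol\ell'=\boldsymbol\eta$ has $O(\log m)$ far solutions and $O(L^d2^L)$ close solutions. The levels of a close pair are at distance $O(L)$.*

*Proof.* If there is a solution, then $\boldsymbol\eta\in P^\perp$. By (2.2), its level $\boldsymbol r$ satisfies $\|\boldsymbol r\|>m-t$. For a solution, put $\boldsymbol a=\boldsymbol k\wedge\boldsymbol k'$. The four vectors $\boldsymbol a,\boldsymbol k,\boldsymbol k',\boldsymbol r$ all lie below $\boldsymbol k\vee\boldsymbol k'$, and

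$$\|\boldsymbol k\vee\boldsymbol k'\|\le2(m+L)-\|\boldsymbol a\|=m+2L+t+D.$$

Hence their mutual distances are $O(\max(D,L))$. For a close solution, $\boldsymbol k$ is one of $O(L^d)$ levels near $\boldsymbol r$. By (2.2), each of these levels carries at most $2^{L+t}$ dual vectors.

Now classify the far solutions by three data:

- the set $J=\{j:k_j\le k_j'\}$;
- the integer $s$ with $2^s\le D<2^{s+1}$;
- the cube containing $\boldsymbol a$ in a grid of mesh $2^s/d$.

Since $\|\boldsymbol a-\boldsymbol r\|=O(2^s)$, there are $O(\log m)$ classes.

Take two solutions in the same class, and mark the second with tildes. The dual vector $\boldsymbol\ell\oplus\tilde{\boldsymbol\ell}=\boldsymbol\ell'\oplus\tilde{\boldsymbol\ell}'$ has level at most $\boldsymbol a\vee\tilde{\boldsymbol a}$. To see this, use the first expression for $j\in J$ and the second for $j\notin J$. But

$$\|\boldsymbol a\vee\tilde{\boldsymbol a}\|\le\|\boldsymbol a\|+2^s\le m-t.$$

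By (2.2) the vector is zero, so each class contains at most one solution. ∎

**Proposition 4.3.** *Let $f$ be integrable, and let $\mathcal K$ be a set of nonzero levels with $\|\boldsymbol k\|\le m+L$ and $V=\sum_{\mathcal K}v_{\boldsymbol k}>0$. Put*

$$\delta=\max_{j,\ k\ge1}\frac1V\sum_{\boldsymbol k\in\mathcal K,\ k_j=k}v_{\boldsymbol k},\qquad\delta'=\max_{\boldsymbol k\in\mathcal K}\frac{v_{\boldsymbol k}}V\le\delta,\qquad\Delta=\delta\log m+L^{2d}2^L\delta'.$$

*The Kolmogorov distance between $V^{-1/2}\sum_{\mathcal K}T(f_{\boldsymbol k})$ and $N(0,1)$ is $O(\Delta^{1/5})$.*

*Proof.* Scale $f$ so that $V=1$, and use the representation (2.1). Write $\omega_{\boldsymbol\ell}=\mathbb Ew_{\boldsymbol\ell}^2$ for the vectors that occur, so that $\sum\omega_{\boldsymbol\ell}=1$.

Assign $\boldsymbol\ell$ to the group $(j,k)$ if $j$ is its last nonzero coordinate and $k$ is the bit length of $\ell_j$. Let $X_{j,k}$ be the sum of $w_{\boldsymbol\ell}\operatorname{wal}_{\boldsymbol\ell}(\boldsymbol z)$ over this group. Reveal $\pi$ first, then the first $m+L$ digits of $z_1$ in order, then those of $z_2$, and so on. Each $X_{j,k}$ is a fresh fair sign times a known quantity. Thus the $X_{j,k}$ are martingale differences with conditional variances $X_{j,k}^2$. The Heyde–Brown inequality [8, 6] bounds the Kolmogorov distance by an absolute constant times

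$$
\Big(\sum\mathbb EX_{j,k}^4+\mathbb E\big(\textstyle\sum X_{j,k}^2-1\big)^2\Big)^{1/5}.\tag{4.2}
$$

The diagonal part of $\sum X_{j,k}^2$ is $\sum w_{\boldsymbol\ell}^2$. It has mean $1$ and, by Lemma 2.2, variance at most $3^dd\delta$.

For the other terms, let $\mathcal P$ be any set of pairs with $\boldsymbol\ell\ne\boldsymbol\ell'$. Apply Parseval's identity in $\boldsymbol z$. Then apply the Cauchy–Schwarz inequality to the far and close solutions of $\boldsymbol\ell\oplus\boldsymbol\ell'=\boldsymbol\eta$ separately. Lemmas 4.2 and 2.2 give

$$
\mathbb E\Big(\sum_{\mathcal P}w_{\boldsymbol\ell}w_{\boldsymbol\ell'}\operatorname{wal}_{\boldsymbol\ell\oplus\boldsymbol\ell'}(\boldsymbol z)\Big)^2\lesssim\log m\sum_{\mathcal P}\omega_{\boldsymbol\ell}\omega_{\boldsymbol\ell'}+L^d2^L\sum_{\mathcal P,\ \rm close}\omega_{\boldsymbol\ell}\omega_{\boldsymbol\ell'}.\tag{4.3}
$$

The sum of $\omega_{\boldsymbol\ell}\omega_{\boldsymbol\ell'}$ over pairs in a common group is at most $\delta$. The sum over all close pairs is $O(L^d\delta')$. So the second term in (4.2) is $O(\Delta)$.

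For the first term, apply (4.3) to each group separately and add. The diagonal parts contribute $O(\delta)$ by Lemma 2.2, so this term is also $O(\Delta)$. ∎

### 4.3. The limit law

**Theorem 4.4.** *Let $h$ be regular. On an extension of the probability space,*

$$
ne_n=b_m\sum_{j=1}^d(c_j^+Z_j^++c_j^-Z_j^-)+s_mN_m+r_m,
$$

*where*

1. *the $Z_j^\pm$ are independent copies of $Z_A$;*
2. *$N_m$ is independent of them, has mean $0$ and variance $1$, and converges in law to $N(0,1)$;*
3. *$s_m^2\asymp S(m)$ and $\mathbb Er_m^2=o(b_m^2+S(m))$.*

*In particular, $\operatorname{Var}e_n\asymp n^{-2}(b_m^2+S(m))$. The standardized error converges to $N(0,1)$ if and only if $b_m^2=o(S(m))$.*

*Proof.* Let $f=h\circ\Phi^{-1}$. The levels with support $\{j\}$ sum to $h_j\circ\Phi^{-1}-\int f$, and Lemma 4.1 deals with them. If $\partial^uh_u\equiv0$, the levels with support $u$ vanish by (3.5).

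*Upper bound.* Let $u$ have an envelope. Each depth of norm $m+L$ lies at distance $|L|$ from one of norm $m$. So (3.3) gives

$$S_u(m+L)\lesssim(|L|+1)^d2^{2\theta|L|}S_u(m).$$

By Lemmas 2.3 and 3.3, for $L>-t$,

$$
\sum_{\operatorname{supp}\boldsymbol k=u,\ \|\boldsymbol k\|=m+L}v_{\boldsymbol k}\lesssim(|L|+1)^d2^{-(1-2\theta)L}S_u(m),\tag{4.4}
$$

and smaller $L$ contribute nothing. The levels with support $u$ therefore have total variance $O(S_u(m))$. Those with $u\notin\mathcal U$ go into $r_m$. If $\mathcal U$ is empty, take $s_m=0$ and any independent standard normal $N_m$.

*Lower bound.* Let $u\in\mathcal U$, and apply (S1) to $S_u(m+1)\asymp S_u(m)$ with $K=t+2d$. By (S2), we may discard the vectors having an entry at most $t+2$. For each remaining $\boldsymbol k$, Lemma 2.3(3) supplies $\boldsymbol k'$ with support $u$ for which $(k'_j-2)_{j\in u}$ is attained. Lemma 3.3 and (3.3) give $v_{\boldsymbol k'}\gtrsim H_u(\boldsymbol k)^2$. Each $\boldsymbol k'$ arises boundedly many times, so the total variance is $\asymp S_u(m)$.

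*Independence.* Let $\mathcal K_0$ consist of the levels with support in $\mathcal U$ and all entries at most $m$. Fix $L$. An omitted level with support in $\mathcal U$ either has norm above $m+L$, or has a second nonzero entry smaller than $L$. By (4.4) and (S2), letting $m\to\infty$ and then $L\to\infty$, the omitted variance is $o(S(m))$. Put

$$s_m^2=\sum_{\mathcal K_0}v_{\boldsymbol k},\qquad N_m=s_m^{-1}\sum_{\mathcal K_0}T(f_{\boldsymbol k}).$$

Then $N_m$ is $\mathcal G$-measurable, and hence independent of the $Z_j^\pm$.

*Normality.* Fix $L$ again. Remove from $\mathcal K_0$ the levels of norm above $m+L$. By (4.4), their share of the variance is uniformly small when $L$ is large. Also remove each level $\boldsymbol k$ that lies in a heavy slice of $S_u(\|\boldsymbol k\|)$. By (S2), their share tends to zero. The remaining set has $\delta=O((\log m)^{-2})$, so Proposition 4.3 applies with $\Delta\to0$. Letting $L\to\infty$ proves that $N_m\Rightarrow N(0,1)$.

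Finally, suppose $b_m^2\ne o(S(m))$. Along a subsequence, the standardized error converges to a nonzero multiple of $Z_A$ plus an independent variable. This limit is not normal. ∎

The hypotheses of the next three corollaries imply regularity, as shown in the Appendix.

**Corollary 4.5 (polynomial growth).** *Let $\beta\in\mathbb R$ and $h\in C^{d+1}(\mathbb R^d)$. Suppose that all derivatives of order $i\le d+1$ are $O(\langle\boldsymbol x\rangle^{\beta-i})$. Suppose also that the limits along the coordinate axes*

$$c_j^\pm=\lim_{x\to\infty}\pm x^{1-\beta}\,\partial_jh(\pm x\boldsymbol e_j)$$

*exist and are not all zero. Then, with independent copies $Z_j^\pm$ of $Z_0$,*

$$n(2\log n)^{1-\beta/2}e_n\Rightarrow\sum_{j=1}^d(c_j^+Z_j^++c_j^-Z_j^-),$$

*and the variances converge as well.*

**Remark 4.6.** Let $h$ be a polynomial of degree $\beta\ge1$ in which $x_j^\beta$ has coefficient $p_j$. Then $c_j^+=\beta p_j$ and $c_j^-=(-1)^\beta\beta p_j$. So the corollary applies unless every $p_j$ vanishes. The limit is continuous and does not depend on the direction numbers. When the $c_j^\pm$ are known, its quantiles give an asymptotically exact confidence interval from a single scramble.

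**Corollary 4.7 (all polynomials).** *Let $h$ be a nonconstant polynomial. For each nonempty $u$ with $\partial^uh_u\not\equiv0$, let $D_u$ be the degree of $\partial^uh_u$. Let $z_u$ be the largest number of variables of $u$ missing from one of its monomials of degree $D_u$, capped at $|u|-1$. If $(D_*,z_*)$ is the lexicographic maximum of the pairs $(D_u,z_u)$, then*

$$\operatorname{Var}e_n\asymp n^{-2}(\log n)^{D_*-1}(\log\log n)^{z_*}.$$

*The error is asymptotically normal if and only if no singleton $u$ attains the maximum.*

For example, $x_1x_2$ gives a normal limit, while $x_1x_2+x_1^2$ does not.

**Corollary 4.8 (lognormal sums).** *Let $h(\boldsymbol x)=\sum_ip_ie^{\boldsymbol a_i\cdot\boldsymbol x}$ be a finite sum with nonzero $p_i$ and distinct nonzero $\boldsymbol a_i\in\mathbb R^d$. Let $a=\max_i|\boldsymbol a_i|$, and let $q$ be the least number of nonzero entries in a vector $\boldsymbol a_i$ of length $a$. Then the RMSE has exact order*

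$$n^{-1}e^{a\sqrt{2\log n}}(\log n)^{-(q+3)/8}.$$

*The error is asymptotically normal if and only if $q\ge2$.*

**Remark 4.9.** Consider the average of a geometric Brownian motion over $d\ge2$ dates. The longest vector belongs to the last date. The Brownian bridge construction gives $q=1$, and the random walk construction gives $q=d$. Thus the path construction decides whether the central limit theorem holds.

## 5. Limit laws with infinite variance

Suppose that $x\mapsto\mathbb P(|h(W)|>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and that $\mathbb P(h(W)>x)/\mathbb P(|h(W)|>x)$ converges. Choose $a_n$ with $n\mathbb P(|h(W)|>a_n)\to1$. Then $n/a_n$ times the plain Monte Carlo error converges to a nondegenerate $\alpha$-stable law [5, XVII.5].

**Theorem 5.1.** *Let $h$ be measurable and satisfy these tail assumptions. Suppose that for some coordinate $j$,*

$$
\sup_z\mathbb P\big(z\le W_j^2\le z+1\ \big|\ |h(W)|>x\big)\to0\qquad(x\to\infty).\tag{5.1}
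$$

*Then $ne_n/a_n$ converges to the same stable law as for plain Monte Carlo.*

*Proof.* Take $j=1$ and $f=h\circ\Phi^{-1}$. Fix $\vartheta\in\mathbb R$ and $\varepsilon>0$, and put

$$E=\{|f|>\varepsilon a_n\},\qquad\chi=(e^{\mathrm i\vartheta f/a_n}-1)\mathbf 1_E.$$

Then $n\operatorname{vol}E\to\lambda=\varepsilon^{-\alpha}$. By Lemma 2.3(1) and Karamata's theorem,

$$\limsup a_n^{-2}\operatorname{Var}T(f\mathbf 1_{E^c})=O(\varepsilon^{2-\alpha}).$$

The same bound holds for independent points, and the centering constants agree. For independent points, the characteristic function of the uncentered sum over $E$ is $(1+\int\chi)^n=\exp(n\int\chi)+o(1)$. It therefore suffices to prove

$$
\mathbb E\exp\Big(\frac{\mathrm i\vartheta}{a_n}\sum_i(f\mathbf 1_E)(\boldsymbol y_i)\Big)-\exp\Big(n\int\chi\Big)\to0.\tag{5.2}
$$

*Blocks.* Let $l(\boldsymbol y)$ be the index with $|\Phi^{-1}(y_1)|\in J_l$. By (3.1) and (5.1), $n\operatorname{vol}(E\cap\{l=k\})\to0$ uniformly in $k$. Fix integers $Q,g\ge1$. For large $n$ we can choose $0=L_0<\dots<L_Q=\infty$ such that

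$$n\operatorname{vol}(E\cap\{L_{q-1}<l\le L_q\})=\lambda/Q+o(1).$$

Put $E_q=E\cap\{L_{q-1}+g<l\le L_q\}$. The gaps have total volume $o(1/n)$, so we may replace $E$ by $\bigcup_qE_q$ in (5.2). Write $\chi_q=\chi\mathbf 1_{E_q}$ and

$$Y_q=\prod_i(1+\chi_q(\boldsymbol y_i)),$$

so that $|Y_q|=1$.

*Conditioning.* The condition $l>L_q$ says that $y_1$ lies in one of the two end intervals of length $2^{-L_q-1}$. Let $\mathcal F_q$ record all digits of all points, with one exception: for points with $l>L_q$, it hides the digits of the first coordinate after position $L_q+1$. These $\sigma$-fields increase with $q$, and $Y_q$ is $\mathcal F_q$-measurable.

The scrambling bits acting on the hidden digits act on no recorded digit. So, given $\mathcal F_{q-1}$, each partly hidden coordinate is uniform on its end interval. Hence

$$\mathbb E\Big[\sum_i\chi_q(\boldsymbol y_i)\,\Big|\,\mathcal F_{q-1}\Big]=\sum_i\bar\chi_q(\boldsymbol y_i),$$

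where $\bar\chi_q$ is obtained by averaging $\chi_q$ in $y_1$ over each end interval. Because of the gap, $|\bar\chi_q|\le2^{1-g}$. Also $\int\bar\chi_q=\int\chi_q$ and $\int|\bar\chi_q|\le2\operatorname{vol}E_q$. By Lemma 2.3(1), the conditional expectation differs from $n\int\chi_q$ by $O(2^{-g/2})$ in $L^2$.

*Conclusion.* If $E_q$ contains $N$ points, telescoping gives

$$\Big|Y_q-1-\sum_i\chi_q(\boldsymbol y_i)\Big|\le2N(N-1).$$

By Lemma 2.1, the right side has mean $O(Q^{-2})$. Since $n\int\chi_q=O(1/Q)$, we obtain

$$\mathbb E\Big|\mathbb E[Y_q\mid\mathcal F_{q-1}]-\exp\Big(n\int\chi_q\Big)\Big|\lesssim Q^{-2}+2^{-g/2},$$

with a constant independent of $Q$ and $g$. The exponentials have modulus at most one. Replacing $Y_Q,\dots,Y_1$ by them in turn bounds the difference in (5.2) by $O(Q^{-1}+Q2^{-g/2})+o(1)$. Let $n$, then $g$, then $Q$ tend to infinity. ∎

We can now complete the classification.

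**Theorem 5.2.** *Let $d\ge2$ and $h=\exp\{M\langle\boldsymbol x\rangle^\kappa\}$, where $M>0$ and either $0<\kappa<2$, or $\kappa=2$ and $M<1/2$. Let $Z$ be the sum of $2d$ independent copies of $Z_0$, and let $R=\sqrt{2\log n}$.*

1. *If $\kappa<1$, then $ne_n/(M\kappa R^{\kappa-2}e^{MR^\kappa})\Rightarrow Z$.*
2. *If $\kappa=1$, the same ratio equals $Z+\gamma_mN_m+o_{L^2}(1)$, where $\gamma_m\asymp1$ and $N_m\Rightarrow N(0,1)$ is independent of $Z$.*
3. *If $1<\kappa<2$, or if $\kappa=2$ and $M\le1/4$, then $e_n/\tau_n\Rightarrow N(0,1)$ for constants $\tau_n$ of the order in Table 1.*
4. *If $\kappa=2$ and $M>1/4$, then $e_n/(n^{-1+2M}R^{2M(d-2)})$ converges to a stable law of index $1/(2M)$. Plain Monte Carlo has the same limit under the same normalization.*

*Proof.* Suppose first that $\kappa<2$ or $M<1/4$. The Appendix shows that $h$ is regular, that all its envelopes are sharp, and that for $|u|=q$,

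$$
S_u(m)\asymp\begin{cases}m^{q(\kappa-1)-1}e^{2MR^\kappa},&\kappa<2,\\ m^{q(1-2M)-1}n^{4M},&\kappa=2.\end{cases}\tag{5.3}
$$

The order of $b_m^2$ is given by the same formula with $q=1$. For $\kappa<2$ we have $A=0$, $c_j^\pm=1$ and $b_m\sim M\kappa R^{\kappa-2}e^{MR^\kappa}$. Theorem 4.4 gives all claims in this range.

Next let $\kappa=2$ and $M>1/4$. The chi-squared tail gives

$$\mathbb P(h(W)>x)\sim Cx^{-1/(2M)}(\log x)^{d/2-1}.$$

The ratio $W_1^2/|W|^2$ is independent of $|W|$ and has a continuous distribution function. So (5.1) holds, and Theorem 5.1 gives part 4.

It remains to treat $\kappa=2$ and $M=1/4$. Here $h$ is a constant times $\prod_je^{x_j^2/4}$. Apply Lemma 3.3 to one factor, with $H(l)=C2^{l/2}l^{-1/4}$, which is attained for $l\ge2$. For $p\in\{3/2,2\}$ we get

$$
\|f_{\boldsymbol k}\|_p\lesssim2^{\|\boldsymbol k\|(1/2-1/p)}\prod_j(k_j+1)^{-1/4}.\tag{5.4}
$$

For $p=2$, the reverse bound holds when all $k_j\ge4$.

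Put $\Sigma=nm^{d/2-1}$ and $L^*=(d-1)\log_2m$. By Lemma 2.3, each shell $\|\boldsymbol k\|=m+i$ with $-t<i\le L^*$ has variance $O(\Sigma)$. The variance is $\asymp\Sigma$ when $i\ge t+d$. These shells therefore have total variance of order $\Sigma\log m$.

The higher shells are negligible in probability. To see this, consider the map that takes a family of functions $(F^{\boldsymbol k})$ to $\sum_{\boldsymbol k}T((F^{\boldsymbol k})_{\boldsymbol k})$. It has norm $O(n)$ from $\ell^1(L^1)$ to $L^1$, and norm $O(\sqrt n)$ from $\ell^2(L^2)$ to $L^2$. The Riesz–Thorin theorem and (5.4) give

$$
\mathbb E\Big|\sum_{\|\boldsymbol k\|>m+L^*}T(f_{\boldsymbol k})\Big|^{3/2}\lesssim n\sum_{i>m+L^*}2^{-i/4}i^{5d/8-1}\lesssim\Sigma^{3/4}.
$$

Finally, take $L=\lfloor L^*-3d\log_2\log m\rfloor$. Let $\mathcal K$ consist of the levels with $\|\boldsymbol k\|\le m+L$ and all $k_j\ge m/\log m$. The other levels of norm at most $m+L^*$ have variance

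$$O\big(\Sigma\log\log m+\Sigma\sqrt{\log m}\big)=o(\Sigma\log m).$$

For $\mathcal K$, (5.4) gives $\delta'\lesssim m^{1-d}(\log m)^{d/2}$ and $\delta\lesssim Lm^{d-2}\delta'$. Thus $\Delta\to0$ in Proposition 4.3. The error is asymptotically normal with scale of order $n^{-1}\sqrt{\Sigma\log m}$, as claimed. ∎

## 6. Importance sampling

Let $g(\boldsymbol x)=\prod_jg_j(x_j)$ be a product of $t$ densities, with componentwise quantile map $F^{-1}$. Here $\varphi$ denotes the $d$-variate standard normal density. The IS estimator of [14] is the average of

$$f=(h\varphi/g)\circ F^{-1}$$

over the scrambled points. This estimator shows none of the transitions in Table 1.

**Corollary 6.1.** *Let $d\ge2$, and let $h\in G_e(M,B,2)$ with $M<1/2$ and $h\not\equiv0$. The IS estimator has an RMSE of exact order $n^{-3/2}(\log n)^{(d-1)/2}$, and its standardized error converges to $N(0,1)$.*

*Proof.* At $\boldsymbol x=F^{-1}(\boldsymbol y)$ we have

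$$|\partial^uf(\boldsymbol y)|=\frac{|\partial^u(h\varphi/g)(\boldsymbol x)|}{\prod_{j\in u}g_j(x_j)}\lesssim\langle\boldsymbol x\rangle^Ce^{-(1/2-M)|\boldsymbol x|^2}.$$

So every $\partial^uf$ extends continuously by zero to the boundary of the cube. In particular $f(\boldsymbol y)=\int_{[\boldsymbol0,\boldsymbol y]}\partial^{1:d}f$, which shows that $\partial^{1:d}f\not\equiv0$.

Integration by parts gives

$$(f,\psi_{\boldsymbol I})=\pm\int\partial^uf\prod_{j\in u}\operatorname{dist}(y_j,\mathbb R\setminus I_j)\,d\boldsymbol y.$$

Hence $4^{\|\boldsymbol k\|}\sigma_{\boldsymbol k}^2$ is bounded, and it tends to $4^{-d}\int(\partial^{1:d}f)^2>0$ as $\min_jk_j\to\infty$. Lemma 2.3 now gives $\operatorname{Var}T(f)\asymp m^{d-1}/n$. The levels of norm above $m+L$ carry a share $O(L^d4^{-L})$ of this variance. The other levels have $\delta=O(1/m)$. Apply Proposition 4.3 and let $L\to\infty$. ∎

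## 7. Conclusion

For Gaussian integrals computed by inversion, normality of the scrambled Sobol' error depends on how the integrand grows. It fails for generic polynomials, because a few extreme points dominate. It holds for regular integrands whose interactions dominate. Under the heavy-tail conditions of Theorem 5.1, scrambling gives no asymptotic gain over Monte Carlo, not even in the constant. For $d\ge2$, importance sampling with a $t$ proposal gives a normal limit for every nonzero function in the fast growth class.

The results are asymptotic for fixed $d$, and several regimes are separated only by powers of $\log n$ or $\log\log n$. We make no claim about the sample size at which they become visible. We also do not cover linear matrix scrambling, or finite-variance integrands that violate Definition 3.2.

## Appendix

We verify regularity for the four families used above. Write $q=|u|$. We use the following estimate for $\boldsymbol\gamma\in\mathbb N_0^q$:

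$$
\sum_{\|\boldsymbol l\|=m}\prod_jl_j^{\gamma_j-1}\asymp m^{\|\boldsymbol\gamma\|-1}(\log2m)^{z},\qquad z=\min(\#\{j:\gamma_j=0\},q-1).\tag{A.1}
$$

For the upper bound, single out an entry that is at least $m/q$ and sum freely over the others. For the lower bound, let the entries other than one with largest $\gamma_j$ range up to $m/q$.

**Proof of Corollary 4.5.** Peetre's inequality gives $|\partial^uh_u|\lesssim\langle\boldsymbol x_u\rangle^{\beta-q}$. Together with the mean value theorem, it also gives

$$h_j'(x)=\partial_jh(x\boldsymbol e_j)+O(\langle x\rangle^{\beta-2}).$$

So (R1) holds with $\rho(x)=\langle x\rangle^{\beta-1}$, $A=0$ and $b_m\sim R^{\beta-2}$. The function $H_u(\boldsymbol l)=C\|\boldsymbol l\|^{(\beta-q)/2}\prod_jl_j^{-1/2}$ is an envelope. For $q\ge2$, (A.1) gives

$$S_u(m)\lesssim m^{\beta-q-1}(\log m)^{q-1}=o(b_m^2).$$

Apply Theorem 4.4 with $\mathcal U$ empty. ∎

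**Proof of Corollary 4.7.** If some $h_j$ is nonconstant, (R1) holds with $\rho(x)=\langle x\rangle^{D}$, where $D=\max_jD_{\{j\}}$. Then $b_m^2\asymp m^{D-1}$.

For $q\ge2$, take $H_u(\boldsymbol l)=C\sum_{\boldsymbol\gamma}\prod_jl_j^{(\gamma_j-1)/2}$, summed over the monomials $\boldsymbol x^{\boldsymbol\gamma}$ of $\partial^uh_u$. This is an envelope, and (A.1) gives

$$S_u(m)\asymp m^{D_u-1}(\log m)^{z_u}.$$

Applying (A.1) to the other $q-1$ entries shows that the slice $l_j=k$ has share

$$O\Big(\frac1m+\frac1{\min(k,m-k)\log m}\Big).$$

Heavy slices thus have $\min(k,m-k)=O(\log m)$, and their total share is $O(\log\log m/\log m)$. This proves (S2).

If $D_u=0$, every depth is attained. Otherwise, choose a monomial of degree $D_u$ whose support $v$ is smallest, so that $z_u=q-|v|$. The top-degree part of $\partial^uh_u$, restricted to $\mathbb R^v$, is a nonzero homogeneous polynomial. Choose an open cone in the positive orthant of $\mathbb R^v$ on which its modulus is $\gtrsim|\boldsymbol x_v|^{D_u}$.

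Consider the depths of norm $m$ for which $(\sqrt{l_j})_{j\in v}$ lies in this cone and $l_j\le\sqrt m$ for $j\notin v$. On their positive cells, and on those within any fixed distance, $|\partial^uh_u|\gtrsim m^{D_u/2}$ for large $m$. These depths contribute $\gtrsim m^{D_u-1}(\log m)^{q-|v|}$ to $S_u(m)$. This proves (S1), and Theorem 4.4 applies. ∎

**Proof of Corollary 4.8.** Each nonzero $\partial^uh_u$ is a linear combination of exponentials $e^{\boldsymbol b\cdot\boldsymbol x_u}$, where $\boldsymbol b$ has no zero entry and $|\boldsymbol b|\le a$. Let $a_u$ be the largest length that occurs. We have $a_u=a$ exactly when $u$ is the support of a longest $\boldsymbol a_i$, since such a term cannot cancel.

If some $h_j$ is nonconstant, (R1) holds with $\rho(x)=e^{a'x}$, where $a'=\max_ja_{\{j\}}$. Then $b_m^2\asymp e^{2a'R}/m$.

For $|u|\ge2$, (3.1) shows that

$$H_u(\boldsymbol l)=C\sum_{\boldsymbol b}\exp\Big(\sum_j|b_j|\sqrt{2l_j\log2}\Big)\prod_jl_j^{-1/2}$$

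is an envelope. On $\|\boldsymbol l\|=m$, introduce the unit vectors $\boldsymbol\zeta=(\sqrt{l_j/m})_j$ and $\boldsymbol\zeta_{\boldsymbol b}=(|b_j|/|\boldsymbol b|)_j$. The exponent equals

$$|\boldsymbol b|R\big(1-\tfrac12|\boldsymbol\zeta-\boldsymbol\zeta_{\boldsymbol b}|^2\big).$$

Each term is thus a Gaussian peak of width $m^{3/4}$ in $\boldsymbol l$, centered where all $l_j\asymp m$. Consequently,

$$S_u(m)\asymp e^{2a_uR}m^{-|u|+3(|u|-1)/4}=e^{2a_uR}m^{-(|u|+3)/4},$$

and each slice has share $O(m^{-3/4})$. This proves (S2).

For (S1), take $\boldsymbol b$ of length $a_u$, the depths within $m^{3/4}$ of its peak, and the cells with the signs of $\boldsymbol b$. On these cells $e^{\boldsymbol b\cdot\boldsymbol x}\asymp e^{a_uR}$, while every other exponential is $o(e^{a_uR})$. So these depths and their neighbors are attained. Theorem 4.4 now gives the result. ∎

**Proof of (5.3).** Write $h=G(1+|\boldsymbol x|^2)$ with $G(s)=\exp(Ms^{\kappa/2})$. Then

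$$\partial^uh_u=2^q\prod_{j\in u}x_j\cdot\mathbb E\,G^{(q)}(\langle\boldsymbol x_u\rangle^2+Y),$$

where $Y$ is chi-squared with $d-q$ degrees of freedom. As $s\to\infty$,

$$G^{(q)}(s)\sim(M\kappa/2)^qs^{q(\kappa/2-1)}G(s).$$

The ratio $G(s+y)/G(s)$ is at most $e^{My^{\kappa/2}}$. It tends to $1$ if $\kappa<2$, and equals $e^{My}$ if $\kappa=2$. By dominated convergence,

$$\partial^uh_u=(C_u+o(1))\prod_{j\in u}x_j\cdot\langle\boldsymbol x_u\rangle^{q(\kappa-2)}e^{M\langle\boldsymbol x_u\rangle^\kappa}\qquad(|\boldsymbol x_u|\to\infty).$$

Here $C_u>0$, and $C_u=(M\kappa)^q$ if $\kappa<2$.

Thus (R1) holds with $\rho(x)=M\kappa\langle x\rangle^{\kappa-1}e^{M\langle x\rangle^\kappa}$, where $A=0$ for $\kappa<2$ and $A=2M$ for $\kappa=2$. The stated behavior of $b_m$ follows from (3.1). Take

$$H_u(\boldsymbol l)=C\|\boldsymbol l\|^{q(\kappa-2)/2}\,G\Big(1+\sum_j\xi_{l_j}^2\Big).$$

By (3.1) this is an envelope, with $\theta$ arbitrarily small if $\kappa<2$, and $\theta=2M<1/2$ if $\kappa=2$. Every depth with all $l_j\ge2$ and large norm is attained.

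On $\|\boldsymbol l\|=m$ we have $\sum_j\xi_{l_j}^2=R^2-\sum_j\log l_j+O(1)$. Hence

$$H_u(\boldsymbol l)^2\asymp\begin{cases}m^{q(\kappa-2)}e^{2MR^\kappa},&\kappa<2,\\ n^{4M}\prod_jl_j^{-2M},&\kappa=2.\end{cases}$$

Summation gives (5.3). For $q\ge2$ every slice has share $O(m^{-1/2})$, which gives (S2) and, with the attained depths above, (S1). ∎
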